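# Bayesian Network Structure Learning from the Smallest Possible Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the anchored autonomy growth (AAG) algorithm for learning the structure of a Bayesian network from conditional independence (CI) tests. For every directed acyclic graph $G$ on $n$ nodes, AAG returns the correct pattern after $O(n^3+n^{\kappa+1})$ tests of order at most $\kappa=\kappa(G)$. The number $\kappa$ is not an input. It never exceeds the maximal number of parents, and it can be zero when both that number and the d-separation resolution are linear in $n$. For every $G$, no learning method, whether or not it uses CI tests, can rely on smaller marginals: we construct two strictly positive distributions, faithful to $G$ and to a non-equivalent graph, that agree on every set of $\kappa+1$ variables. For each fixed $\kappa\ge2$, the number of tests is also worst-case optimal among deterministic algorithms of that order.

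**Keywords:** Bayesian networks, constraint-based structure learning, low-order marginals, query complexity

## 1. Introduction

A Bayesian network (BN) factorizes a joint distribution along a directed acyclic graph (DAG). DAGs with the same d-separations are Markov equivalent, and their class is represented by a pattern. Structure learning aims to recover this pattern.

Score-based methods rank candidate graphs using tables of a node and its proposed parents. Constraint-based (CB) methods test CI statements, and a test of order $k$, meaning one with $k$ conditioning variables, uses a table of $k+2$ variables. Both approaches thus read the data through marginals, whose size grows exponentially with the number of variables involved. We ask how small these marginals can be, and how many tests are then needed.

The PC algorithm (Spirtes et al., 2000) raises the order of its tests step by step. The recursive autonomy identification (RAI) algorithm of Yehezkel and Lerner (2009) also directs edges and decomposes the graph between steps. Their main theorem (Proposition 2 there) asserts that RAI returns the correct pattern under faithfulness. RAI deletes an edge only after separating its endpoints, so its order is at least the d-separation resolution of the graph. With at most $d$ possible parents per node, its number of tests is bounded by $2\binom n2\sum_{i\le d}\binom{n-1}i$. That paper abbreviates this as $O(n^d)$, but the expression has degree $d+2$ in $n$.

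Later work has taken two directions. One reduces the number of tests by allowing very large condition sets (Mokhtarian et al., 2020; Shiragur et al., 2024; Franquesa Monés et al., 2026). The other fixes the order $k$ in advance (Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023). In particular, the LOCI algorithm of Wienöbst and Liśkiewicz takes all $\Theta(n^{k+2})$ answers of order at most $k$ and represents the DAGs consistent with them. For undirected graphs, Korhonen et al. (2024) found the exact order $c$ that CB algorithms need on each graph, and attained it with $n^{c+2}$ tests. Their lower bound concerns test answers only, whereas marginals carry more information. Budroni et al. (2016) study when limited marginals fail to distinguish causal structures.

We define a number $\kappa=\kappa(G)$, computable from $G$ in polynomial time, and prove the following.

1. **Correctness and complexity (Propositions 2 and 3).** If the tests of order at most $\kappa$ agree with d-separation in $G$, then AAG returns the pattern of $G$. It performs $O(n^3+n^{\kappa+1})$ tests, none of order above $\kappa$. Neither knowledge of $\kappa$ nor a degree bound is required.
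2. **Optimal marginals for every graph (Proposition 4).** For every $G$, there is a distribution faithful to $G$ whose exact marginals on $\kappa+1$ variables do not determine the pattern. AAG uses $\kappa+2$ variables at a time.
3. **Optimal number of tests (Proposition 5).** For fixed $\kappa\ge2$, deterministic algorithms of order $\kappa$ need $\Omega(n^{\kappa+1})$ tests in the worst case.

For fixed $\kappa\geq2$, AAG therefore saves a factor of $n$ even over LOCI supplied with the best order. The gain over RAI can be much larger. Following an example of Wienöbst and Liśkiewicz, give two nodes $n-4$ common parents and one private parent each. RAI needs order $n-4$ on this graph, whereas $\kappa=0$.

Defining $\kappa$ by single-edge changes, and stopping by inspecting the current graph, follow Korhonen et al. (2024). The refutation and exclusion rules and the use of edge-maximal DAGs come from Wienöbst and Liśkiewicz (2020). Growing an ancestral set follows Shiragur et al. (2024). The main contributions here are the reduction in the number of tests and the lower bound for arbitrary methods.

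Section 2 introduces $\kappa$. Section 3 describes AAG, counts its tests and proves it correct. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2. Preliminaries

All DAGs have node set $V$, with $|V|=n\ge2$. We write $Pa(v)$ for the parents of $v$, and $An(U)$ for $U$ together with its ancestors. The *family* of $v$ is $Pa(v)\cup\{v\}$, and a *root* is a node without parents. A set $A$ is *autonomous* if $An(A)=A$. The moral graph $M(U)$ has node set $An(U)$ and joins two nodes whenever both lie in the family of some node of $An(U)$. A V-structure is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent. The word "earliest" refers to a topological order.

A test $(a,b,S)$ has distinct endpoints $a,b\notin S$ and order $|S|$. We write $a\perp b\mid S$ for d-separation, and otherwise call $a,b$ dependent given $S$. A distribution is faithful to a DAG if its CIs are exactly the d-separations. We use the following standard facts.

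- **(F1)** $a\perp b\mid S$ if and only if $S$ separates $a$ from $b$ in $M(S\cup\{a,b\})$ (Lauritzen et al., 1990). In particular, deleting edges preserves d-separations.
- **(F2)** $Pa(v)$ d-separates $v$ from each non-descendant outside $Pa(v)$ (Spirtes et al., 2000).
- **(F3)** Two DAGs are equivalent if and only if they have the same adjacencies and V-structures (Verma and Pearl, 1990). This holds if and only if they are linked by successive reversals of *covered* edges, that is, edges $u\to v$ with $Pa(v)=Pa(u)\cup\{u\}$ (Chickering, 1995).
- **(F4)** A connected DAG without V-structures has one root. Its edges can be redirected, without creating cycles or V-structures, to make any chosen node the root. This is maximum cardinality search on its chordal skeleton (Tarjan and Yannakakis, 1984).
- **(F5)** Every DAG has a strictly positive faithful discrete distribution (Meek, 1995).

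**Definition 1 – *d-separation resolution*** (Yehezkel and Lerner, 2009): $\rho(a,b)$ is the least size of a set d-separating $a$ and $b$, or $\infty$ if they are adjacent. The pair is *$k$-separable* if $\rho(a,b)\le k$. The resolution of a graph is its largest finite value of $\rho$.

By (F1), the smallest d-separators are the minimum vertex cuts between $a$ and $b$ in $M(\{a,b\})$ (Tian et al., 1998).

**Definition 2 – *identification order***: An ordered pair $(x,y)$ is *admissible* in $G$ if $y\notin An(x)$. Let $G^+$ and $G^-$ be $G$ with and without the edge $x\to y$. Let $\delta_G(x,y)$ be the least order of a test on which they differ. The identification order $\kappa(G)$ is the maximum of $\delta_G$ over all admissible pairs.

By (F2),
$$\delta_G(x,y)\le |Pa(y)\setminus\{x\}|,\tag{1}$$
so $\kappa$ is at most the maximal number of parents. The next proposition computes it by minimum cuts.

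**Proposition 1**: Let $(x,y)$ be admissible, and take all graph notions in $G^-$. Let $R(x,y)$ consist of the nodes $t$ that have a directed path to $x$ on which no node other than $t$ lies in $An(y)$. This includes $t=x$. Then
$$\delta_G(x,y)=m:=\min_{t\in R(x,y)}\rho(t,y).$$
Moreover, there is a *witness* $(t,S)$: a node $t$ and a set $S\subseteq An(\{t,y\})$ of size $m$ such that $t\perp y\mid S$ and some directed path from $t$ to $x$ avoids $S$.

**Proof**: We need Lemma 1, which is used again in Section 4. Fix a test $(a,b,S)$ that is a d-separation in $G^-$ but not in $G^+$. Working in $G^-$, put
$$U=S\cup\{a,b\},\qquad D=An(U),\qquad M=M(U),\qquad K=Pa(y)\cup\{y\}.$$
Let $B$ consist of the nodes $t\in D$ that have a directed path to $x$ with no other node in $D$. Call such a path a *tail*. A *route* is either a path in $M$ from $K$ to $U$, or a path in $M$ from some $t\in B$ to $U$ together with a tail from $t$. Paths and tails may consist of a single node.

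**Lemma 1**: (i) There are $m+2$ node-disjoint routes, one of which is a directed path starting at $y$. (ii) Some route avoids $U\setminus\{a\}$, and some route avoids $U\setminus\{b\}$.

*Proof of Lemma 1.* We have $y\in D$, since otherwise the two DAGs have the same moral graph for this test. Hence $K$ is a clique of $M$.

Passing to $G^+$ adds the nodes $E=An(x)\setminus D$ to the moral graph. Their parents lie in $E\cup B$, and so does $x$. Thus every new moral edge has both ends in $E\cup B\cup K$. The new graph has a path from $a$ to $b$ avoiding $S$, and this path uses a new edge. Considering its first and last new edges, we see that the components of $a$ and of $b$ in $M-S$ both meet $B\cup K$. This proves (ii).

One of these two components, say $C$, misses the clique $K$. It therefore contains some $t\in B$. Take a first route from $t$, inside $C$, to $a$ or $b$, together with a tail.

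Since $An(y)\subseteq D$, we have $t\in R(x,y)$. The node $y$ has no child in $An(\{t,y\})$, so its neighbors in $M(\{t,y\})$ are its parents, and $t\notin K$ is not among them. Menger's theorem gives $m$ internally disjoint paths from $y$ to $t$ in $M(\{t,y\})\subseteq M$. Delete $y$ from each. Each now starts in $K$ and ends in $C$, so it meets $S$. Cutting each at its first node in $S$ gives $m$ disjoint routes that avoid $C$.

Finally, follow a directed path from $y$ to its first node in $U$. This route avoids $C$, because it starts in $K$ and can meet $S$ only at its end. It consists of $y$ and descendants of $y$, none of which lies on the previous $m$ routes. The first route lies in $C\cup(V\setminus D)$, so all $m+2$ routes are disjoint. □

Each route meets $U$, so $|S|\ge m$, and hence $\delta_G(x,y)\ge m$. Conversely, take a minimizing $t$ and a smallest separator $S\subseteq An(\{t,y\})$. On the defining path from $t$ to $x$, the nodes after $t$ are ancestors of neither $t$ nor $y$. The path therefore avoids $S$. Appending $x\to y$ makes $t,y$ dependent given $S$ in $G^+$. ■

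**Definition 3 – *closed and rigid graphs***: A DAG is *$k$-closed* if $\delta\le k$ for all admissible non-edges, and *$k$-rigid* if $\delta\le k$ for all edges.

Thus $\kappa\le k$ means that both properties hold. Repeatedly adding an edge with $\delta>k$ turns $G$ into a $k$-closed DAG with the same answers up to order $k$. We call such a DAG a *$k$-closure* of $G$.

**Definition 4 – *refutation***: A pair $(t,S)$ *refutes* $x\to y$ if $x,y\notin S$, $t\perp y\mid S$, and either $t=x$ or $t\not\perp x\mid S$.

**Lemma 2** (Wienöbst and Liśkiewicz, 2020): No edge of a DAG is refuted in that DAG.

**Proof**: If $x\to y$ is an edge, then $M(S\cup\{t,y\})$ contains both $M(S\cup\{t,x\})$ and the edge $xy$. Apply (F1). ■

**Lemma 3**: (i) In a $k$-closed DAG, every node is $k$-separable from each of its non-adjacent ancestors. (ii) Being $k$-closed and being $k$-rigid are each preserved by Markov equivalence.

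**Proof**: If $x$ is a non-adjacent ancestor of $y$, then $R(x,y)=\{x\}$. This gives (i).

A DAG is $k$-closed exactly when both directions of every non-adjacent pair are refuted with $|S|\le k$. Indeed, in a $k$-closed DAG, witnesses refute the admissible directions and (i) refutes the others. The converse follows by applying Lemma 2 to the DAG with the edge added. This criterion depends only on the equivalence class.

For rigidity, let $H'$ arise from a $k$-rigid $H$ by reversing a covered edge $u\to v$. If an edge $e$ points to neither $u$ nor $v$, then $H-e$ and $H'-e$ are equivalent, so $\delta(e)$ is unchanged. By (1), the other edges of $H'$ have $\delta\le|Pa_H(u)|$. In $H$, we have $R(u,v)\subseteq Pa(u)\cup\{u\}$, and every parent of $u$ is a parent of $v$. Proposition 1 therefore gives $|Pa_H(u)|\le\delta_H(u,v)\le k$. ■

## 3. Anchored Autonomy Growth

For $k=0,1,\dots$, AAG learns a $k$-closure of the true DAG up to equivalence, and it stops when the result is $k$-rigid. Each round combines three operations.

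***Exclusion*** rules out nodes that cannot be placed next. A *record* is a d-separation $(a,b,S)$ of order at most $k$. It *excludes* a node $c\notin S\cup\{a,b\}$ if $c$ is dependent on both $a$ and $b$ given $S$.

***Growth*** adds one node, with its parent set, to an autonomous set $A$.

***Deduction*** supplies all answers of order at most $k$ with an endpoint in $A$. Most of them need not be tested.

### 3.1 The AAG Algorithm

Figure 1 gives round $k$. Answers are stored and never requested twice. Within a round, a pair that has received a record keeps it.

> **A. Finding the roots**
> 1. Perform all tests of order below $k$. Let $T$ be the set of nodes excluded by none of the d-separations found.
> 2. Start with an empty list $\Lambda$. For each pair in $T$ with no separator of size below $k$, try the sets in $\Lambda$. If none separates the pair, search all sets of size $k$, and append the first separator found, if any, to $\Lambda$. If the pair is separated, record its separator.
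> 3. Remove from $T$ the nodes excluded by these records. Choose one remaining node from each class of marginally dependent nodes. The chosen nodes form $A$ and receive no parents.
>
> **B. Testing the roots**
>
> For each $S$ with $1\le|S|\le k$, list the nodes of $A\setminus S$ that are marginally dependent on some node of $S$. While the list is non-empty, take a node $t$ from it, test $(t,y,S)$ for all $y$, and strike out $t$ and the nodes found dependent on it.
>
> **C. Growing the autonomous set.** While $A\ne V$:
> 1. For $y\notin A$, let $\Pi_y$ consist of the $x\in A$ for which no $(t,S)$ with $S\cup\{t\}\subseteq A$ and $|S|\le k$ refutes $x\to y$. Let $\Pi$ be a smallest $\Pi_y$, and put $W=\{y\notin A:\Pi_y=\Pi\}$.
> 2. Record a separator for each $k$-separable pair in $\Pi\times W$. Let $W'$ consist of the nodes of $W$ in no such pair.
> 3. For each pair in $W'$, try all $S\supseteq\Pi$ with $|S|\le k$, and record a separator if there is one.
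> 4. Choose $c\in W'$ that is excluded by no record of the pairs in Steps 2 and 3. Give it the parents $\Pi$ and add it to $A$.
> 5. Test $(c,y,S)$ for all $y$ and all $S\supseteq\Pi$ with $|S|\le k$.
>
> **Exit condition**
>
> If the resulting DAG is $k$-rigid, as checked by Proposition 1, return its pattern. Otherwise begin round $k+1$.

Figure 1: Round $k$ of the AAG algorithm.

Three lemmas justify these operations. In all of them, $H$ is a $k$-closed DAG, $A$ is autonomous, and $\Pi\subseteq A$.

**Lemma 4**: Let $Z$ be disjoint from $A$, with $A\cup Z$ autonomous. Suppose that $Pa(z)\cap A=\Pi$ for all $z\in Z$, and that $H[Z]$ has no V-structure.

(i) For any $c\in Z$, redirecting edges within its component of $H[Z]$ gives an equivalent DAG in which $Pa(c)=\Pi$.

(ii) Non-adjacent nodes of $Z$ are $k$-separable.

**Proof**: Redirect as in (F4). No cycle arises, since $A$ and $A\cup Z$ are autonomous. Both before and after the change, two non-adjacent parents of a node of $Z$ must both lie in $\Pi$. So (F3) gives (i).

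For non-adjacent $a,b\in Z$, apply (i) with $c=a$. The new DAG is $k$-closed by Lemma 3. In it, $(a,b)$ is admissible and $R(a,b)\subseteq\Pi\cup\{a\}$. All nodes of $\Pi$ are adjacent to $b$, so $\rho(a,b)=\delta(a,b)\le k$. ■

**Lemma 5**: Let $W$ be disjoint from $A$, with $A\cup W$ autonomous. Suppose that $Pa(y)\cap A\subseteq\Pi$ for all $y\in W$, with equality for the roots of $H[W]$. Take a collection of records, each with an endpoint in $W$, and put
$$Z=\{y\in W:\ \Pi\subseteq Pa(y)\text{ and no record excludes }y\}.$$
Suppose every $k$-separable pair in $\Pi\times W$ or within $Z$ has a record. Then $Z$ contains the roots of $H[W]$ and satisfies the hypotheses of Lemma 4.

**Proof**: Suppose $(a,b,S)$ excludes $c$, and put $M=M(S\cup\{a,b\})$. Then $c\notin M$, since otherwise it would connect $a$ to $b$ in $M-S$. Hence no descendant of $c$ lies in $S\cup\{a,b\}$, and Lemma 2 shows that all descendants of $c$ are excluded too.

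Some endpoint lies in $W$, so $M$ contains a root of $H[W]$, and $\Pi$ is a clique of $M$. If $c$ were a root of $H[W]$, then $M(S\cup\{a,b,c\})$ would be $M$ with $c$ attached to this clique. Such a node cannot connect $a$ to $b$. Hence $Z$ contains the roots of $H[W]$.

Note also that any record for $a,b$ excludes every common child of $a$ and $b$. Let $y\notin A$ be a parent of some $c\in Z$. Then $y\in W$, and $y$ is not excluded. Each $p\in\Pi$ is an ancestor of $y$. If $p$ were not a parent of $y$, the pair would have a record by Lemma 3(i), and this record would exclude $c$. So $y\in Z$, and $A\cup Z$ is autonomous.

Finally, suppose $a\to c\leftarrow b$ is a V-structure in $H[Z]$ with $c$ earliest. Lemma 4(ii) applies to $An(\{a,b\})\setminus A$. Hence $a,b$ have a record, which excludes $c$, a contradiction. ■

**Lemma 6**: Consider a test $(t,y,S)$.

(i) If $t$ is a root outside $An(S)$, its answer is that of $(t,y,\emptyset)$.

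(ii) Dependence given $S$ partitions $An(S)\setminus S$ into at most $|S|$ classes. Two nodes in one class have the same answer, given $S$, against any third node.

(iii) If $Pa(t)\not\subseteq S$, then $t\not\perp y\mid S$ if and only if some $p\in Pa(t)\setminus S$ satisfies $p=y$ or $p\not\perp y\mid S$.

**Proof**: (i) The first collider on a path from $t$ is a descendant of $t$, so it is outside $An(S)$ and blocks the path. Directed paths from $t$ avoid $S$. Both tests thus ask whether $y$ is a descendant of $t$.

(ii) The classes are the components of $M(S)-S$. Each contains a parent of some $s\in S$, and the parents of $s$ form a clique, so there are at most $|S|$ classes. Each class remains connected in $M(S\cup\{y\})-S$, which decides the tests against $y$.

(iii) Lemma 2 gives the "if" direction. For the converse, suppose first that $t\in An(S\cup\{y\})$. The same moral graph then decides all these tests, and any $p\in Pa(t)\setminus S$ is adjacent to $t$ in it. Otherwise, a d-connecting path from $y$ must enter $t$ through a parent outside $S$, and this parent serves as $p$. ■

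### 3.2 Complexity

We use three facts proved in Section 3.3, which does not depend on this subsection. The last round is $k=\kappa(G)$. Stage B and Steps C1 and C2 operate on known answers and the classes of Lemma 6. Finally, whenever $a\in W'$, the set $\Pi$ is non-empty and consists of those parents of $a$ in the output DAG that have already been placed in $A$.

**Proposition 2**: If the tests of order at most $\kappa=\kappa(G)$ agree with d-separation in $G$, then AAG performs $O(n^3+n^{\kappa+1})$ tests, with an absolute implied constant. It runs in time $n^{\kappa+O(1)}$.

**Proof**: For $\kappa\le1$, there are only $O(n^3)$ tests of order at most $\kappa$. Let $k=\kappa\ge2$. The exhaustive searches in Step A2 are controlled by Lemma 7.

**Lemma 7**: In round $k$, every separator found in Step A2 is the parent set of a node of $G$. At most $(k+1)n$ of the pairs examined there are not $k$-separable.

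*Proof of Lemma 7.* Let $J$ be a $(k-1)$-closure of $G$, and fix a topological order of $J$. Apply Lemma 5 to $J$ at order $k-1$, with $A=\Pi=\emptyset$ and $W=V$. It shows that the set $T$ of Step A1 is autonomous in $J$ and that $J[T]$ has no V-structure. By Lemma 4(ii), the pairs examined in Step A2 are exactly the edges $u\to v$ of $J[T]$.

Fix $v\in T$. Its family in $J$ is a clique $X=\{w_1,\dots,w_h=v\}$, listed in order. If $h\le k+1$, each $u\in X\setminus\{v\}$ is a parent of $v$ in $G$, since otherwise (F2) gives a separator of size below $k$. This accounts for at most $k$ pairs and no separators. So assume $h\ge k+2$, and put $X_0=\{w_1,\dots,w_k\}$ and $L=X\setminus X_0$.

All $J$-parents of a node $w_j\in L$ lie in $X$. Indeed, a parent outside $X$ would be adjacent to $w_1,\dots,w_j$ but not to $v$. As $J[T]$ has no V-structure, separating it from $v$ would require all of $w_1,\dots,w_j$, contrary to Lemma 4(ii).

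From now on we work in $G$. Each $w_j\in L$ has at least $k$ parents, because its parent set either is $\{w_1,\dots,w_{j-1}\}$ or separates it from one of these nodes. For $u\in X$, put $M=M(\{u,v\})$. The nodes of $M$ outside $X$ are ancestors of $X_0$, so all neighbors in $M$ of nodes of $L$ lie in $X$. The earliest node of $L$ in $M$ has parent set $X_0$, so $X_0$ is a clique of $M$. We also obtain:

> $(*)$ If $|S|\le k$ and a component $C$ of $M-S$ meets $L$ and avoids $X_0$, then $C\subseteq L$, and the earliest node $z$ of $C$ has $Pa(z)=S$.

Here the equality holds because $Pa(z)\subseteq S$ and $|Pa(z)|\ge k$. If $S$ separates $u$ from $v$, then one of their two components avoids $X_0$. So $(*)$ proves the first assertion.

For the second, take $M=M(\{v\})$. Among the sets $S\not\ni v$ of size at most $k$ for which the component $C$ of $v$ in $M-S$ avoids $X_0$, choose one with $C$ smallest. Such sets exist, since $X_0$ qualifies. Let $z$ be as in $(*)$. If $z=v$, then $S$ separates $v$ from all other nodes of $X\setminus S$, leaving at most $k$ pairs.

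Otherwise, $F=S\cup\{z\}$ is a clique of $M$ of size $k+1$. We show that $Pa(v)=F$.

Suppose $x\in F$ is not a parent of $v$. By Lemma 3(i), a set of size at most $k$ separates $x$ from $v$ in $M$. The resulting component of $v$ avoids the clique $F$, so it lies in $C\setminus\{z\}$. This contradicts minimality. Hence $F\subseteq Pa(v)$.

Suppose next that $C\ne\{z,v\}$. The earliest node $z'$ of $C\setminus\{z\}$ then differs from $v$ and has a parent $x\in F$. After the edge $x\to v$ is deleted, $x$ is still an ancestor of $v$, so $R(x,v)=\{x\}$. The moral graph still has $k+1$ internally disjoint paths from $x$ to $v$: one through each node of $F\setminus\{x\}$, and a directed one through $z'$. Thus $\delta_G(x,v)>k$, a contradiction.

So $Pa(v)=F$, and $z\to v$ is covered. Reverse this edge, so that $v$ has parent set $S$. Every node non-adjacent to $v$ is $k$-separable from $v$: by (F2) if it is now a non-descendant, and by Lemma 3 otherwise. Hence at most $k+1$ of the pairs $(u,v)$ with $u\in X$ are not $k$-separable. □

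Put $N_j=\sum_{i\le j}\binom ni$. The tests fall into five groups.

- There are at most $\binom n2N_{k-1}$ tests of order below $k$. This covers all earlier rounds.
- By Lemma 7, $|\Lambda|\le n$ and Step A2 makes at most $(k+2)n$ exhaustive searches. It therefore uses at most $n\binom n2+(k+2)nN_k$ tests.
- Exclusion in Steps A3 and C4 uses at most $2n$ tests per recorded pair, hence at most $n^3$ in total.
- Stage B uses at most $knN_k$ tests, by Lemma 6(ii).
- Call the first-placed parent of a node its *anchor*. Every test in Steps C3 and C5 has the anchor of one endpoint in its condition set. There are at most $n^2N_{k-1}$ such tests.

The total is at most $2(k+1)nN_k+2n^2N_{k-1}+2n^3$. Since $N_j\le(en/j)^j$, this is $O(n^3+n^{k+1})$ uniformly in $k$. All other work consists of polynomially many minimum cuts and passes over the sets of size at most $k$. ■

### 3.3 Proof of Correctness

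**Proposition 3**: If the tests of order at most $\kappa(G)$ agree with d-separation in $G$, then AAG stops in round $\kappa(G)$ and returns the pattern of $G$.

**Proof**: Fix a round $k\le\kappa(G)$ and a $k$-closure $H_0$ of $G$. We prove the following invariant by induction on the iterations of Stage C.

> There is a DAG $H$ equivalent to $H_0$ in which $A$ is autonomous, contains all roots, and has the assigned parent sets. All answers of order at most $k$ with an endpoint in $A$ are known or deducible.

Every such $H$ is $k$-closed by Lemma 3.

*Base step.* Apply Lemma 5 to $H_0$ with $A=\Pi=\emptyset$, $W=V$, and the d-separations found in Steps A1 and A2. The nodes surviving Step A3 include all roots and form an autonomous set without V-structures. By (F4), its components are the classes of marginal dependence. Lemma 4(i), applied to each component, makes the chosen nodes exactly the roots.

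A root lies in $An(S)\setminus S$ exactly when it is listed for $S$ in Stage B. That stage thus tests one representative of each class that contains a root. Lemma 6(i) and (ii) supply all answers with a root as an endpoint.

*Inductive step.* The sets $\Pi_y$ depend only on known answers. They have three properties.

- $Pa(y)\cap A\subseteq\Pi_y$, by Lemma 2.
- If $Pa(y)\subseteq A$, then $\Pi_y=Pa(y)$. Indeed, for $x\in A\setminus Pa(y)$, the witness of Proposition 1 lies in $A$ and refutes $x\to y$.
- If $y'\to y$ and $y'\notin A$, then $\Pi_{y'}\subseteq\Pi_y$. Indeed, for $S\cup\{t\}\subseteq A$, Lemma 2 shows that $t\perp y\mid S$ implies $t\perp y'\mid S$.

Since $\Pi$ is smallest, $A\cup W$ is autonomous and each root of $H[W]$ has parent set $\Pi$. Also $\Pi\ne\emptyset$, because $A$ contains all roots of $H$.

Every node of $\Pi$ is an ancestor of every node of $W$. By Lemma 3(i), Step C2 therefore finds $W'=\{y\in W:Pa(y)\cap A=\Pi\}$, again from known answers. Any separator of two nodes of $W'$ contains their common parents $\Pi$, so Step C3 misses no $k$-separable pair.

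Lemma 5 now shows that Step C4 has a node $c$ to choose. By Lemma 4(i), we may replace $H$ by an equivalent DAG with $Pa(c)=\Pi$. This changes no edge incident with $A$ and creates no root. Step C5 and Lemma 6(iii) supply the answers with endpoint $c$, which restores the invariant. Since edges incident with $A$ never change afterwards, the description of $\Pi$ used in Section 3.2 also follows.

*Exit condition.* The round produces a DAG equivalent to $H_0$. By Lemma 3, AAG stops exactly when $H_0$ is $k$-rigid.

If $H_0$ has an edge $e$ that is not in $G$, then $G\subseteq H_0-e\subseteq H_0$. All three DAGs then have the same answers up to order $k$, so $\delta_{H_0}(e)>k$. Stopping therefore implies $H_0=G$. In that case the output is correct, and $G$ is $k$-closed and $k$-rigid, so $k\ge\kappa(G)$. Conversely, for $k=\kappa(G)$, we have $H_0=G$, which is $k$-rigid. ■

## 4. Lower Bounds

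### 4.1 The Size of the Marginals

By Definition 2, test answers of order below $\kappa(G)$ cannot identify the pattern. We now show that the marginal tables themselves do no better.

**Proposition 4**: For every DAG $G$, there are a non-equivalent DAG $G'$ and strictly positive distributions on a common finite state space, faithful to $G$ and $G'$ respectively, that have the same marginal on every set of at most $\kappa(G)+1$ variables.

**Proof**: The construction sends shares of a secret along disjoint paths, as in secure message transmission (Dolev et al., 1993).

Choose an admissible $(x,y)$ with $m=\delta_G(x,y)=\kappa(G)$. The DAGs $G^+$ and $G^-$ are not equivalent, and one of them is $G$. Fix a test $(a,b,S)$ on which they differ, and use the notation of Lemma 1. Take the $m+2$ routes of part (i) and the two routes of part (ii).

*The distribution $Q$.* The variable at each node is the tuple of bits it holds, and sums of bits are taken modulo 2. A *noisy copy* of a bit is that bit plus a fresh noise bit equal to 1 with probability $1/4$. Independently for each of the $m+4$ routes, with path $v_0,\dots,v_\ell$ in $M$, create the following bits.

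1. Each $v_i$ holds a fresh uniform bit $\beta_i$.
2. For $i\ge1$, choose $c_i\in D$ whose family contains $v_{i-1}$ and $v_i$. It holds a noisy copy of $\beta_{i-1}+\beta_i$. Successive noisy copies relay this bit along a directed path from $c_i$ to $U$. On the directed route from $y$, choose $c_i=v_i$.
3. If the route has a tail, successive noisy copies relay $\beta_0$ along the tail to $x$.

The resulting distribution $Q$ is strictly positive and factorizes over $G^-$.

*The distribution $P$.* The *share* of a route is $\beta_0$, or the version of $\beta_0$ held at $x$ if there is a tail. Let $\sigma$ be the sum of all shares. It is a function of the variables in $K\cup\{x\}$, the family of $y$ in $G^+$. Put
$$P=Q\cdot\Big(1+\tfrac12(-1)^{\sigma}\Big).$$
The share of the directed route from $y$ is held at $y$, and it is uniform given the parents of $y$ and the other bits of $y$. Multiplying the conditional distribution of $y$ by the displayed factor therefore gives another conditional distribution. Hence $P$ is a strictly positive distribution that factorizes over $G^+$.

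*Marginals that agree.* For one route, flip all its bits $\beta_i$ and all copies on its tail. This leaves every noise bit unchanged, so it preserves $Q$. It flips $\sigma$ and changes no variable off that route. Thus $P$ and $Q$ have the same marginal on any set that avoids some route. By Lemma 1, this includes $U\setminus\{a\}$, $U\setminus\{b\}$, and all sets of at most $m+1$ nodes.

*A marginal that differs.* For each route, add $\beta_\ell$ to the $\ell$ bits that arrive in $U$ in item 2. Let $\sigma'$ be the total over all routes. It is a function of the variables in $U$. The uniform bits cancel in $\sigma+\sigma'$, leaving a sum of distinct noise bits. Hence
$$\mathbb E_P(-1)^{\sigma'}-\mathbb E_Q(-1)^{\sigma'}=\tfrac12\,\mathbb E_Q(-1)^{\sigma+\sigma'}>0,$$
and the marginals on $U$ differ.

A distribution on $U$ in which $a,b$ are independent given $S$ is determined by its marginals on $U\setminus\{a\}$ and $U\setminus\{b\}$. This independence holds in $Q$, so it fails in $P$.

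*Faithfulness.* We use the direct product construction of Geiger and Pearl (1993). Take one pair $(P,Q)$ for each test on which $G^+$ and $G^-$ differ. By (F5), also take a strictly positive $Q_0$ faithful to $G^-$. Let $P^*$ be the independent product of $Q_0$ and all the distributions $P$, with each node holding its coordinate of every factor. Define $Q^*$ in the same way from $Q_0$ and the distributions $Q$.

These products factorize over $G^+$ and $G^-$, respectively, and a dependence in any factor persists in the product. Thus $P^*$ is faithful to $G^+$ and $Q^*$ is faithful to $G^-$. Their marginals on at most $m+1$ variables agree factor by factor. ■

Together with Proposition 3, this shows that $\kappa(G)+2$ is exactly the least marginal size that determines the pattern for all distributions faithful to $G$.

### 4.2 The Number of Tests

**Proposition 5**: Fix $k\ge2$. A deterministic algorithm that uses only tests of order at most $k$, and learns every DAG with $\kappa=k$, needs $\Omega(n^{k+1})$ tests in the worst case.

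**Proof**: Call a DAG *scattered* if its first $k+1$ nodes form a complete graph, called the base, every other node has $k$ parents, and no non-base node has its parent set inside the family of another non-base node.

In a scattered DAG, the d-separations of order at most $k$ are exactly those given by (F2) for non-base nodes. To see this, let $a\perp b\mid S$ with $|S|\le k$. One endpoint, say $a$, lies in a component of $M(S\cup\{a,b\})-S$ that avoids the base. The earliest node $z$ of this component has $Pa(z)=S$. A second-earliest node would have all its parents in the family of $z$, so there is none. Hence $a=z$, and $b$ is a non-descendant of $z$.

In particular, there are no d-separations of order below $k$. With (1), this gives $\kappa=k$ for $n\ge k+2$.

*The adversary.* Let $\varepsilon>0$ be small in terms of $k$, and let $n$ be large. Maintain a set $Y$ of undecided nodes, initially $V$. A $k$-set $S\subseteq Y\setminus\{z\}$ is *spoiled* for $z\in Y$ if a test with endpoint $z$ and condition set $S$ has been answered, or if $S\cup\{z\}$ contains the parent set of a decided node.

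Once $z$ has been an endpoint of $\lceil\varepsilon n^k\rceil$ tests, give it an unspoiled parent set and remove it from $Y$. Answer "independent" exactly when one endpoint is decided, the condition set is its parent set, and the other endpoint is not its descendant. All descendants of a decided node were decided before it, so this rule is well defined. Since only unspoiled sets are assigned, it never contradicts an earlier answer.

During the first $\varepsilon^2n^{k+1}/2$ tests, at most $\varepsilon n$ nodes are decided. Each decided node spoils at most $n$ sets for $z$. So $z$ has at most $3\varepsilon n^k$ spoiled sets, and an unspoiled one is always available. It remains to show that, throughout this period, two non-equivalent scattered DAGs fit all the answers.

*Ordering the undecided nodes.* Order $Y$ uniformly at random as $u_1,u_2,\dots$. For $j\ge k+2$, let $\varphi_j$ be the fraction of $k$-subsets of $\{u_1,\dots,u_{j-1}\}$ that are spoiled for $u_j$. We bound it by the averaging argument of Hoeffding (1963).

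Draw $r_j=\lfloor\min(j-1,n/4)/k\rfloor$ disjoint $k$-sets at random from these predecessors, and let $\xi$ count the spoiled ones. Given $u_j$ and the previous draws, each draw is spoiled with probability at most
$$\eta=3\varepsilon n^k\Big/\binom{\lfloor n/4\rfloor}{k}.$$
Hence $\mathbb E\,\eta^{-\xi}\le2^{r_j}$. Given the order, $\xi$ has mean $r_j\varphi_j$. The inequalities of Jensen and Markov give
$$\Pr(\varphi_j\ge1/3)\le(2\eta^{1/3})^{r_j}.$$
Each value of $r_j$ is positive and occurs at most $k$ times, except for the largest, which is linear in $n$. For small $\varepsilon$ and large $n$, these probabilities sum to less than 1. Fix an order in which all $\varphi_j<1/3$.

*Completing the graph.* Make $u_1,\dots,u_{k+1}$ the base. For $i=1,2,\dots$, give $u_{k+1+i}$ an unspoiled set of $k$ predecessors that lies in no family of an earlier non-base node. The last requirement removes at most $(k+1)(i-1)$ of the $\binom{k+i}{k}$ sets. This is at most three fifths of them, because
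$$\frac1{k+1}\binom{k+i}{k}\ge\frac{(i+1)(i+2)}6\ge\frac53(i-1).$$
Thus at least $1/15$ of the sets remain available. Every such completion is scattered and fits all the answers. The last node of $Y$ has at least two choices, which give different adjacencies. The algorithm therefore cannot stop within this period. ■

## 5. Discussion

The correctness theorem for RAI assumes faithfulness at all orders and does not say which orders are necessary. AAG reaches the same conclusion under faithfulness up to order $\kappa(G)$ only. On every graph it uses the smallest marginals that any generally correct method can rely on. For each fixed $\kappa\ge2$, it also attains the deterministic worst-case complexity $\Theta(n^{\kappa+1})$ of learning at that order, however many parents the nodes have.

These results assume correct test answers, and we make no finite-sample or empirical claim. Proposition 4 uses large state spaces, so smaller marginals may suffice within restricted families of distributions. Proposition 5 does not cover algorithms that use larger condition sets, which can need far fewer tests. We leave open the exact number of tests for $\kappa=1$ and the possible benefit of randomization.
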